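# Minimax Best-in-Class Regret for Contextual Bandits with Nonparametric Policy Classes and Heavy-Tailed Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax best-in-class regret of agnostic stochastic contextual bandits when the log-policies have entropy of order $\epsilon^{-p}$ and a Hölderian error bound holds with exponent $\beta$. For $\beta\le1$ and $0<p<2$, Girard et al. obtained the regret exponent $\frac{2(1-\beta)+p}{2(2-\beta)+p}$. Under the same assumptions we lower it to $\frac{2(1-\beta)+\beta p}{2(2-\beta)+\beta p}$, with no logarithmic factor and no knowledge of $\beta$. We also reduce their parametric $\log^2T$ bound to $\log T$. Our upper and lower bounds match for every $\beta\in(0,2)$ and $p\ge0$.

Either assumption can be weakened. The improved exponent holds under a Bernstein condition that requires no moment of the importance weights. Under Hellinger bracketing entropy we find the minimax exponent for weights with a moment of order $q\in(1,2]$, when $\beta>2-q$. The main tool is a chain that moves monotonically from the logging policy to the target policy.

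## 1 Introduction

A contextual bandit learner is often confined to a fixed family $\Pi$ of decision rules and has no reliable model of its losses. The natural benchmark is then the best member of $\Pi$. For finite classes and action sets, the worst-case regret against this benchmark is of order $\sqrt T$. Supervised learning suggests that low noise should permit faster rates. With bandit feedback, however, the policy being played also determines which other policies can be evaluated.

Girard et al. [1] obtained fast rates in this setting from two assumptions. The class $\log\Pi$ has sup-norm entropy exponent $p<2$, and the $\chi^2$-divergence of the best policy from any $\pi\in\Pi$ is bounded by a power $\beta\le1$ of the excess risk of $\pi$. Their algorithm takes $\beta$ as input and has regret

$$
\widetilde O\Big(T^{\frac{2(1-\beta)+p}{2(2-\beta)+p}}\Big),\qquad\text{and }\ O(\log^2T)\ \text{ when }(\beta,p)=(1,0).\tag{1}
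$$

They observe that uniform overlap would give, up to logarithms, the full-information rate

$$
T^{\frac{2(1-\beta)+\beta p}{2(2-\beta)+\beta p}},\tag{2}
$$

and they attribute the difference to clipping bias. They prove no lower bound. The difference is polynomial whenever $\beta<1$ and $p>0$. In particular, (1) exceeds $\sqrt T$ as soon as $p>2\beta$, whereas (2) stays below $\sqrt T$ for all $p<2$.

We introduce *Chained Policy Improvement* and prove three results.

1. **The minimax rate.** Under the assumptions of [1], the rate (2) is attained without overlap, without logarithms when $p>0$, and without knowing $\beta$. We determine the minimax regret for all $\beta\in(0,2)$ and $p\ge0$, including the dependence of the leading term on the constants in both assumptions. It is $\Theta(\log T)$ on the curve $\beta(2-p)=2$ and bounded beyond it (Theorems 4.4 and 4.5).
2. **Weaker entropy and heavy tails.** Under Hellinger bracketing entropy, the same algorithm handles importance weights of infinite variance, and we identify the minimax exponent. With finite variance it is exactly the exponent in (1) (Theorem 4.6).
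3. **No moment condition.** Under the entropy assumption of [1], the Hellinger distance can replace the $\chi^2$-divergence in the error bound, and the exponent in (2) is still attained (Theorem 4.7).

Our estimator joins the logging policy to a target policy by projecting it onto successively finer brackets around the target. The resulting chain is pointwise monotone, so each link is dominated by the total displacement and each downward link is bounded. Only upward links can have heavy tails, and these can safely be underestimated. Each link gets its own data-driven smoothing level, in place of the single clipping level behind (1).

**Organization.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 gives the algorithm and the results. Section 5 reduces regret to a one-epoch inequality, which Section 6 establishes. The appendix treats the parametric endpoint, the weaker conditions and the lower bounds.

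## 2 Related literature

Best-in-class regret goes back to Exp4 [4] and, in the stochastic case, to policy elimination and its oracle-efficient successors [5, 6]. Zenati et al. [2] introduced the Hölderian error bound for policy learning. They use doubling epochs, as we do, and obtain $O(T^{(1-\beta)/(2-\beta)}\log^2T)$ regret for parametric classes with bounded weights, without knowing $\beta$. Haddouche and Sakhi [3] prove accelerated PAC-Bayesian rates when the optimal action is separated and covered. Bibaut et al. [7] treat nonparametric classes under a prescribed exploration rate. For nonparametric classes under the error bound and without overlap, (1) is the best earlier bound we know. Foster et al. [8] showed that a gap alone does not give fast regret, and our lower bound for bracketing entropy has a similar message.

Our scalar estimator is a one-sided Catoni estimator [9], known in off-policy learning as logarithmic smoothing [10], optimized over its parameter. Ryu et al. [11] give a closely related tuning-free bound for finite classes using universal portfolios [12]. Lemma 6.1 is a variant of these results.

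Applying a robust mean estimator to each link of a chain is an idea of Bartl and Mendelson [13]. Chaining with brackets goes back to Ossiander [14], and our localization follows [15, 16]. The new ingredients are the monotone chain rooted at the logging policy and the asymmetric bound it yields. At the parametric endpoint we use an importance-weighted version of the iProd update [17], which also resembles Soft-Bayes [19], together with the self-bounding argument of [18].

## 3 Problem Setup

At round $t$ the learner picks $\pi_t\in\Pi$ using past observations and, possibly, independent randomization. It then sees $X_t\sim P_X$, draws $A_t\sim\pi_t(\cdot\mid X_t)$, and observes a loss $Y_t\in[-1,0]$ drawn from a fixed kernel given $(X_t,A_t)$. Contexts are i.i.d. We write $Z_t=(X_t,A_t,Y_t)$ and call $|Y_t|$ the reward.

Let $\mathbb E_\pi$ denote expectation over a round played with $\pi$, and let $R(\pi)=\mathbb E_\pi Y$. With $\pi^\star$ a minimizer of $R$ over $\Pi$, put

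$$
\Delta(\pi)=R(\pi)-R(\pi^\star),\qquad \mathrm{Regret}_T=\sum_{t=1}^T\Delta(\pi_t).
$$

Policies are densities with respect to a fixed measure on the actions. We write $\langle f\rangle$ for the integral of $f(x,a)$ against $P_X$ and that measure. For policies $\pi,\nu$, the weight $w=\pi/\nu$, and $q\in(1,2]$, define

$$
d_{\rm H}(\pi,\nu)^2=\big\langle(\sqrt\pi-\sqrt\nu)^2\big\rangle,\qquad
\chi_q(\pi\|\nu)^2=\mathbb E_\nu\big[|w-1|^2\wedge|w-1|^q\big].
$$

As usual, $\chi_q=\infty$ if $\langle\pi\mathbf 1\{\nu=0\}\rangle>0$. We abbreviate $\chi=\chi_2$, so $\chi^2$ is the $\chi^2$-divergence. Since $(\sqrt w-1)^2\le|w-1|^2\wedge|w-1|$,

$$
d_{\rm H}\le\chi_q\le\chi.\tag{3}
$$

A *bracket of radius $\epsilon$* is a pointwise interval $[e^{-\epsilon}g,e^{\epsilon}g]$ with $g\ge0$ measurable. The least number $N(\epsilon)$ of such brackets covering $\Pi$ is the sup-norm covering number of $\log\Pi$.

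Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the exponents $\beta,p,q$ and may change between lines.

## 4 Chained Policy Improvement

The algorithm estimates the gain $G(\pi)=R(\nu)-R(\pi)$ of every policy over the current policy $\nu$, then moves to the maximizer. Its inputs are $\delta\in(0,1)$ and a bound $\log N(\epsilon)\le h(\epsilon)$, where $h:(0,1]\to[1,\infty)$ is continuous, strictly decreasing and unbounded. For each $\epsilon$, fix a cover of size at most $e^{h(\epsilon)}$ and assign every policy to one bracket containing it.

For a sample $Z_1,\dots,Z_n$, a nonnegative function $\zeta$, and $y>0$, define

$$
L_y(\zeta)=\sup_{\lambda>0}\frac1{n\lambda}\Big(\sum_{i=1}^n\log\big(1+\lambda\zeta(Z_i)\big)-y\Big).
$$

Set

$$
z=\log(8n^3/\delta),\qquad H(\epsilon)=h(\epsilon)+z,\qquad H_j=2^jH(1)\quad(j\ge0).
$$

Let $\epsilon_j\in(0,1]$ solve $H(\epsilon_j)=H_j$. Let $J$ be the first index $j\ge0$ with $H_j\ge n$.

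**Definition 4.1 (Chained gain estimate).** Suppose the sample was collected with $\nu$, and let $\pi\in\Pi$. Put $f_{-1}=\nu$ and $f_J=\pi$. For $0\le j<J$, let $f_j$ be the pointwise projection of $f_{j-1}$ onto the bracket of radius $\epsilon_j$ assigned to $\pi$. The *links* of $\pi$ are

$$
\zeta_j^\pm=|Y|\,\frac{(f_j-f_{j-1})_\pm}{\nu}(X,A),\qquad 0\le j\le J,
$$

where $b_\pm=\max(\pm b,0)$. The estimate is

$$
\widehat G(\pi)=\sum_{j=0}^{J-1}\big(L_{3H_j}(\zeta_j^+)-L_{3H_j}(\zeta_j^-)\big).
$$

The functions $f_j$ need not be policies. The estimate depends on $\pi$ only through finitely many brackets, so it can be maximized over a fixed finite set of representatives.

**Algorithm 1 (Chained Policy Improvement).** Start from any $\nu_0\in\Pi$. In epoch $m=0,1,\dots$:

1. Play $\nu_m$ in the $n=2^m$ rounds $2^m,\dots,2^{m+1}-1$.
2. Compute $\widehat G$ from these rounds and take $\nu_{m+1}\in\arg\max_{\pi\in\Pi}\widehat G(\pi)$.

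### 4.1 Main regret bound

The next two conditions are those of [1], with the constants named and the ranges of the exponents enlarged.

**Condition 4.2 (Log-scale entropy).** For some $D\ge1$ and $p\ge0$, we have $\log N(\epsilon)\le h(\epsilon)$ on $(0,1]$, where $h(\epsilon)=D\epsilon^{-p}$ if $p>0$ and $h(\epsilon)=D\log(e/\epsilon)$ if $p=0$.

**Condition 4.3 (Hölderian error bound).** For some $B\ge1$ and $\beta\in(0,2)$, every $\pi\in\Pi$ satisfies $\chi(\pi^\star\|\pi)^2\le B\,\Delta(\pi)^\beta$.

Put

$$
\rho=\frac{2}{2(2-\beta)+\beta p},\qquad Q=BD\log(e/\delta),
$$

and define $\mathfrak R_T$ as follows.

| Regime | $\mathfrak R_T$ |
|---|---|
| (i) $p=0$, $\beta\le1$ | $(BD\log(eT))^{\rho}\,T^{1-\rho}$ |
| (ii) $0<p<2$, $\rho<1$ | $(B^{1-p/2}D)^{\rho}\,T^{1-\rho}$ |
| (iii) $0<p<2$, $\rho=1$ | $B^{1-p/2}D\log(eT)$ |
| (iv) $0\le p<2$, $\rho>1$ | $0$ |
| (v) $p=2$ | $\sqrt{DT}\,\log(eT)$ |
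| (vi) $p>2$ | $D^{1/p}\,T^{1-1/p}$ |

Let $\mathfrak R_{T,\delta}$ be the same quantity, except that $\log(eT)$ becomes $\log(eT/\delta)$ in regime (i).

**Theorem 4.4.** Assume Conditions 4.2 and 4.3. If $(\beta,p)\ne(1,0)$, then with probability at least $1-\delta$, Algorithm 1 satisfies

$$
\mathrm{Regret}_T\le C\big(\mathfrak R_{T,\delta}+Q^C\big)\qquad\text{for all }T\ge1.
$$

The same bound holds for $\mathbb E\,\mathrm{Regret}_T$. Algorithm 2 of Appendix A has both guarantees throughout regime (i), including $(\beta,p)=(1,0)$. Neither algorithm uses $\beta$, $B$ or $T$.

The range treated in [1] lies within regimes (i) and (ii), and $1-\rho$ is the exponent in (2). For example, at $(\beta,p)=(1/2,1)$ the regret falls from $\widetilde O(T^{1/2})$ to $O(T^{3/7})$. In regime (iv), that is, when $\beta(2-p)>2$, the regret is bounded.

**On the overlap assumption.** The theorem uses no overlap. Its leading term is optimal even when overlap holds.

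**Theorem 4.5.** Fix $(\beta,p)$ outside regime (iv), and fix $B,D\ge1$. For all sufficiently large $T$, there exist

- a two-action class satisfying Condition 4.2, with all action probabilities in $[1/4,3/4]$, and
- a finite family of environments satisfying Condition 4.3,

such that every learner has $\mathbb E\,\mathrm{Regret}_T\ge c\,\mathfrak R_T$ in one of these environments. In regimes (ii), (v) and (vi), and in regime (i) when $D\ge4$, this also holds for learners that may play outside $\Pi$.

### 4.2 Discussion of the policy class entropy condition

Condition 4.2 excludes decision boundaries that move continuously. For example, threshold rules on $[0,1]$ have $N(\epsilon)=\infty$ for small $\epsilon$, even after mixing with uniform exploration.

Call $[\underline b,\overline b]$ a *Hellinger bracket of radius $\epsilon$* if $0\le\underline b\le\overline b$ and $\langle(\overline b^{1/2}-\underline b^{1/2})^2\rangle\le\epsilon^2$. A bracket of radius $\epsilon/2\le1/2$ that contains a policy is a Hellinger bracket of radius $\epsilon$, so covering by Hellinger brackets is a weaker requirement. Threshold rules need only polynomially many in $1/\epsilon$ when $P_X$ has a bounded density.

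**Theorem 4.6.** Let $0<p<2$, $0<\beta\le1$, $1<q\le2$ and $B,D\ge1$. Suppose that:

- for each $\epsilon\in(0,1]$, the learner is given a cover of $\Pi$ by at most $\exp(D\epsilon^{-p})$ Hellinger brackets of radius $\epsilon$;
- $\chi_q(\pi^\star\|\pi)^2\le B\Delta(\pi)^\beta$ for all $\pi\in\Pi$.

Put $\rho_q=\big(1+\frac p2+\frac{1-\beta}{q-1}\big)^{-1}$. Algorithm 1, run with these brackets, satisfies

$$
\mathrm{Regret}_T\le C\Big(\big(B^{1/(q-1)}D\big)^{\rho_q}\,T^{1-\rho_q}+Q^C\Big)
$$

for all $T$ with probability at least $1-\delta$, and also in expectation. If $\beta>2-q$, the minimax expected regret under these assumptions is of exact order $T^{1-\rho_q}$.

The algorithm does not use $q$. At $q=2$, the exponent $1-\rho_q$ is the one in (1). That exponent is therefore optimal for Hellinger bracketing entropy, although it is improvable for log-scale entropy when $\beta<1$.

### 4.3 Discussion of the Hölderian policy error bound

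Exponents above one occur in simple problems. The floored two-action example of [1] has $p=0$ and $\chi^2\asymp\Delta^2$. It lies in regime (iv), so Theorem 4.4 gives bounded regret there.

On the other hand, Condition 4.3 forces every policy in $\Pi$ to cover $\pi^\star$. The usual Bernstein condition asks only that good policies be close to $\pi^\star$:

$$
d_{\rm H}(\pi^\star,\pi)^2\le B\,\Delta(\pi)^\beta\qquad\text{for all }\pi\in\Pi.\tag{4}
$$

By (3), this is weaker than Condition 4.3. It allows policies with different supports, and for deterministic policies it is Tsybakov's condition on the probability of disagreement.

**Theorem 4.7.** Assume Condition 4.2 and (4), with $B\ge1$ and $0<\beta\le1$. With probability at least $1-\delta$, Algorithm 3 of Appendix B.2 satisfies

$$
\mathrm{Regret}_T\le Ce^{D}\big(\mathfrak R_{T,\delta}+Q^C\big)\qquad\text{for all }T\ge1,
$$

with one extra factor $\log(eT)$ when $(\beta,p)=(1,0)$. The algorithm does not use $\beta$, $B$ or $T$.

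Some exponential dependence on $D$ is unavoidable under (4). Take $\lfloor e^D\rfloor$ deterministic arms, one with reward $1$ and the rest with reward $0$. Then (4) holds with $B=2$, and finding the good arm costs order $e^D$.

Hellinger bracketing and (4) cannot be combined. Appendix C.2 shows that together they allow regret polynomially larger than $\sqrt T$, even with $\beta=1$.

## 5 A master theorem for doubling epochs

Algorithms 1 and 3 share a deterministic argument. Consider any learner that uses the epochs above, and let $u_m\in[0,1]$ bound the excess risk of every policy played in epoch $m$.

**Condition 5.1 (Error modulus).** Each $\phi_m:[0,\infty)\to[0,\infty)$ is nondecreasing and satisfies $\phi_m(bu)\le b\,\phi_m(u)$ for $b\ge1$.

Call epoch $m$ *good* if $u_{m+1}\le\phi_m(u_m\vee u_{m+1})$. A *critical level* is any $r_m>0$ such that $\phi_m(r_m)\le r_m/4$ or $r_m=1$.

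**Theorem 5.2.** Under Condition 5.1, for all $T$,

$$
\mathrm{Regret}_T\le2+4\sum_{m:\,2^m\le T}2^m\big(r_m+\mathbf 1\{m\text{ is not good}\}\big).
$$

*Proof.* Write $b_m=r_m+\mathbf 1\{m\text{ is not good}\}$. We claim that $u_{m+1}\le u_m/4+b_m$.

This is immediate if $b_m\ge1$. Otherwise, put $u=u_m\vee u_{m+1}\vee r_m>0$. Then

$$
u_{m+1}\le\phi_m(u)\le(u/r_m)\,\phi_m(r_m)\le u/4.
$$

Hence $u=u_m\vee r_m$, and the claim follows.

Multiply the claim by $2^{m+1}$ and sum. The quantity $S=\sum_{2^m\le T}2^mu_m$ satisfies $S\le1+S/2+2\sum_{2^m\le T}2^mb_m$. Finally, $\mathrm{Regret}_T\le S$. ∎

## 6 Regret analysis

We first control $\widehat G$ uniformly over $\Pi$. We then show that epochs are good with high probability and compute their critical levels.

### 6.1 An asymmetric maximal inequality

**Lemma 6.1.** Let the sample be i.i.d., and let $\zeta\ge0$ have mean $\mu<\infty$ and second moment $s^2\in[0,\infty]$. With probability at least $1-(n+1)e^{-y}$,

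$$
\mu-s\sqrt{8y/n}\le L_y(\zeta)\le\mu.
$$

The lower bound alone fails with probability at most $e^{-y}$.

*Proof.* If $\mu=0$, then $L_y(\zeta)=0$ almost surely, so assume $\mu>0$. Write $\zeta_i=\zeta(Z_i)$.

Let $U_k$ be the average of $\prod_{i\in I}(\zeta_i/\mu)$ over the $k$-element sets $I\subset[n]$. Then $U_0=1$ and $\mathbb EU_k=1$, so $\max_kU_k\le e^y$ with probability at least $1-ne^{-y}$. On this event, for every $\lambda>0$,

$$
\prod_i(1+\lambda\zeta_i)=\sum_{k=0}^n\binom nk(\lambda\mu)^kU_k\le e^y(1+\lambda\mu)^n\le e^{y+n\lambda\mu}.
$$

This gives the upper bound.

For the lower bound, assume $s<\infty$ and fix $\lambda=\sqrt{2y/n}/s$. Since $(1+b)^{-1}\le1-b+b^2$ for $b\ge0$,

$$
\mathbb E\prod_i(1+\lambda\zeta_i)^{-1}\le\exp(-n\lambda\mu+n\lambda^2s^2).
$$

By Markov's inequality, with probability at least $1-e^{-y}$ we have $L_y(\zeta)\ge\mu-\lambda s^2-2y/(n\lambda)=\mu-s\sqrt{8y/n}$. ∎

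Define

$$
\Psi(\sigma)=(1\vee\sigma)\int_0^{1\wedge\sigma}\sqrt{1\wedge\frac{H(\epsilon)}n}\;d\epsilon .
$$

The function $\Psi$ is nondecreasing. Its integrand is nonincreasing, so $\Psi(b\sigma)\le b\,\Psi(\sigma)$ for $b\ge1$.

**Theorem 6.2.** Suppose $n$ i.i.d. rounds are collected with a fixed policy $\nu$, not necessarily in $\Pi$. With probability at least $1-3ne^{-z}$, every $\pi\in\Pi$ satisfies

$$
-100\,\Psi\big(\chi(\pi\|\nu)\big)\le\widehat G(\pi)-G(\pi)\le100\,\Psi\big(d_{\rm H}(\pi,\nu)\big).
$$

Poor coverage can therefore make a policy look worse than it is, but overestimation depends only on the Hellinger distance. The bound has no additive term of order $1/n$, which is what permits bounded regret.

*Proof.* Let $\|\cdot\|$ be the $L_2$ norm under $\nu$, and put $\epsilon_{-1}=1$.

**Step 1: all links are estimated accurately.** For $j<J$, the links $\zeta_j^\pm$ depend on $\pi$ only through its brackets at levels $0,\dots,j$. There are thus at most $2\exp(\sum_{i\le j}H_i)\le2e^{2H_j}$ of them.

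Apply Lemma 6.1 to each with $y=3H_j$. Since $H_0\ge1+z$, the total failure probability is at most

$$
2(n+1)\sum_{j\ge0}e^{-H_j}\le\frac{2(n+1)e^{-z}}{e-1}\le3ne^{-z}.
$$

Write $L_j^\pm=L_{3H_j}(\zeta_j^\pm)$ for $j<J$, and $L_J^\pm=0$. Outside the failure event, for all $\pi$ and all $j\le J$,

$$
0\le\mathbb E_\nu\zeta_j^\pm-L_j^\pm\le5\,\|\zeta_j^\pm\|\sqrt{1\wedge(H_j/n)}.\tag{5}
$$

For $j=J$ this holds because $H_J\ge n$.

**Step 2: the size of a link.** Every bracket used for $\pi$ contains $\pi$. Hence $f_j$ lies pointwise between $f_{j-1}$ and $\pi$. With $w=\pi/\nu$, it follows that

$$
\sum_{j=0}^J\zeta_j^+=|Y|(w-1)_+,\qquad\sum_{j=0}^J\zeta_j^-=|Y|(1-w)_+.\tag{6}
$$

For $j\ge1$, both $f_{j-1}$ and $\pi$ lie in one bracket of radius $\epsilon_{j-1}$. Therefore

$$
|f_j-f_{j-1}|\le|\pi-f_{j-1}|\le2\epsilon_{j-1}(\pi\vee f_{j-1}).
$$

Where the chain rises, $f_{j-1}\le\pi$. Where it falls, $\pi\le f_{j-1}\le\nu$. Thus $\zeta_j^+\le2\epsilon_{j-1}w$ and $\zeta_j^-\le2\epsilon_{j-1}$.

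Put $\sigma=\chi(\pi\|\nu)$ and $\tau=\|(1-w)_+\|\le1$. Using (6), $\|w\|\le2(1\vee\sigma)$, and $\sigma=(1\vee\sigma)(1\wedge\sigma)$, we obtain for $0\le j\le J$

$$
\|\zeta_j^+\|\le4(1\vee\sigma)(\sigma\wedge\epsilon_{j-1}),\qquad\|\zeta_j^-\|\le2(\tau\wedge\epsilon_{j-1}).\tag{7}
$$

**Step 3: summation over levels.** We claim that for every $s\ge0$,

$$
(1\vee s)\sum_{j=0}^J(s\wedge\epsilon_{j-1})\sqrt{1\wedge(H_j/n)}\le5\,\Psi(s).\tag{8}
$$

Write $s\wedge\epsilon_{j-1}=\int_0^{1\wedge s}\mathbf 1\{\epsilon<\epsilon_{j-1}\}\,d\epsilon$. Given $\epsilon<1$, let $k\le J$ be the largest index with $\epsilon<\epsilon_{k-1}$.

For $j<k$ we have $H_j\le n\wedge H(\epsilon)$, so the geometric sum $\sum_{j<k}\sqrt{H_j/n}$ is at most $3.5\sqrt{1\wedge(H(\epsilon)/n)}$. Also $H_k\le2H(\epsilon)$, so the term $j=k$ is at most $1.5\sqrt{1\wedge(H(\epsilon)/n)}$. Integrating over $\epsilon$ proves (8).

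**Step 4: conclusion.** By (6),

$$
\sum_{j=0}^J\mathbb E_\nu(\zeta_j^+-\zeta_j^-)=\mathbb E_\nu\big[|Y|(w-1)\big]\le G(\pi).
$$

The inequality only discards the nonnegative reward of $\pi$ on $\{\nu=0\}$, so it is an equality when $\sigma<\infty$. Combining (5), (7) and (8) gives

$$
-100\,\Psi(\sigma)\le\widehat G(\pi)-G(\pi)\le50\,\Psi(\tau).
$$

Finally, $(1-w)_+\le2|1-\sqrt w|$, so $\tau\le2d_{\rm H}(\pi,\nu)$. ∎

### 6.2 Excess risk control over one epoch

Write $\sigma(u)=\sqrt B\,u^{\beta/2}$ and $u_m=\Delta(\nu_m)$. Apply Theorem 6.2 in epoch $m$, conditionally on the past, and put $u=u_m\vee u_{m+1}$.

Condition 4.3, inequality (3), and the triangle inequality through $\pi^\star$ give

$$
\chi(\pi^\star\|\nu_m)\le\sigma(u),\qquad d_{\rm H}(\nu_{m+1},\nu_m)\le2\sigma(u).
$$

Since $\widehat G(\nu_{m+1})\ge\widehat G(\pi^\star)$,

$$
u_{m+1}=G(\pi^\star)-G(\nu_{m+1})\le300\,\Psi(\sigma(u))=:\phi_m(u).\tag{9}
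$$

For $b\ge1$ we have $\phi_m(bu)\le b^{\beta/2}\phi_m(u)$, so Condition 5.1 holds.

Epoch $m$ fails to be good with probability at most $4ne^{-z}=\delta/(2\cdot4^m)$. (The slack between $3ne^{-z}$ and $4ne^{-z}$ is used in Appendix B.) Hence all epochs are good with probability at least $1-\delta$. In expectation, the indicators in Theorem 5.2 contribute at most $4\delta$.

### 6.3 The critical level

Define

$$
\varrho_n=\begin{cases}
(BD\log(en/\delta)/n)^{\rho},&p=0,\\
(B^{1-p/2}D/n)^{\rho},&0<p<2,\\
\sqrt{D/n}\,\log(en),&p=2,\\
(D/n)^{1/p},&p>2.
\end{cases}
$$

**Lemma 6.3.** There is $n_0\le CQ^C$ such that $\varrho_n\le1$ and $\Psi(\sigma(\varrho_n))\le C\varrho_n$ for all $n\ge n_0$.

*Proof.* Put $\sigma=\sigma(\varrho_n)$. We have $\sigma\le CQ^Cn^{-c}$ and $z\le CQ\log(en)$. For a suitable $n_0\le CQ^C$, every $n\ge n_0$ therefore satisfies $n\ge D$, $\varrho_n\le1$, $\sigma\le1$ and, if $p>0$, $z\le\sigma^{-(p\wedge2)}$. Now

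$$
\Psi(\sigma)\le\sigma\sqrt{z/n}+I,\qquad I=\int_0^\sigma\sqrt{1\wedge(h(\epsilon)/n)}\,d\epsilon.
$$

If $p=0$, Jensen's inequality gives $I\le\sigma\sqrt{D\log(e^2/\sigma)/n}$. Since $\sigma\ge n^{-\beta\rho/2}$, we get $\Psi(\sigma)\le C\sigma\sqrt{D\log(en/\delta)/n}=C\varrho_n$.

If $0<p<2$, both terms are at most $C\sigma^{1-p/2}\sqrt{D/n}=C\varrho_n$.

If $p\ge2$, the first term is at most $n^{-1/2}\le\varrho_n$. Extend $I$ to $[0,1]$ and split the integral at $(D/n)^{1/p}$. This gives $I\le\varrho_n$ for $p=2$, and $I\le\frac p{p-2}\varrho_n$ for $p>2$. ∎

*Proof of Theorem 4.4 for Algorithm 1.* For $n=2^m<n_0$, take $r_m=1$. For $n\ge n_0$, take $r_m=\Gamma\varrho_n$ with $\Gamma\ge1$. Then $\phi_m(r_m)\le C\Gamma^{\beta/2}\varrho_n$. Since $\beta<2$, this is at most $r_m/4$ for a large enough constant $\Gamma$.

Theorem 5.2 now bounds the regret, both with probability $1-\delta$ and in expectation, by

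$$
CQ^C+C\sum_{2^m\le T}2^m\varrho_{2^m}.\tag{10}
$$

In regimes (ii), (v) and (vi), and in regime (i) with $\beta<1$, the terms grow geometrically and the sum is at most $C\mathfrak R_{T,\delta}$. In regime (iii), each term equals $B^{1-p/2}D$. In regime (iv), the infinite series is at most $CQ^\rho$. ∎

At $(\beta,p)=(1,0)$, the sum in (10) has an extra factor $\log(eT)$. Appendix A removes it.

## 7 Conclusion

Under log-scale entropy, the absence of overlap does not change the minimax exponent, and a Bernstein condition suffices to attain it. The stronger $\chi^2$ error bound makes the dependence on the entropy constant polynomial. Under Hellinger bracketing entropy, the tails of the importance weights do change the exponent.

These guarantees are statistical. Our algorithms search over finite covers, and we do not know whether a regression or classification oracle suffices to attain the same rates. We also leave open the optimal dependence on $D$ in Theorem 4.7 and the extra logarithm at its parametric endpoint.

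## References

[1] S. Girard, A. Bibaut, J.-J. Vie, A. Gretton, N. Kallus, H. Zenati. Fast best-in-class regret for contextual bandits. UAI, 2026. arXiv:2510.15483.

[2] H. Zenati, E. Diemert, M. Martin, J. Mairal, P. Gaillard. Sequential counterfactual risk minimization. ICML, 2023.

[3] M. Haddouche, O. Sakhi. Sequential off-policy learning with logarithmic smoothing. AISTATS, 2026. arXiv:2506.10664.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[5] M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, T. Zhang. Efficient optimal learning for contextual bandits. UAI, 2011.

[6] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.

[7] A. Bibaut, A. Chambaz, M. Dimakopoulou, N. Kallus, M. van der Laan. Risk minimization from adaptively collected data: guarantees for supervised and policy learning. arXiv:2106.01723, 2021.

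[8] D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. COLT, 2021.

[9] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist., 2012.

[10] O. Sakhi, I. Aouali, P. Alquier, N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. NeurIPS, 2024.

[11] J. J. Ryu, J. Kwon, B. Koppe, K.-S. Jun. Improved offline contextual bandits with second-order bounds: betting and freezing. COLT, 2025.

[12] T. Cover. Universal portfolios. Mathematical Finance, 1991.

[13] D. Bartl, S. Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116, 2025.

[14] M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. Ann. Probab., 1987.

[15] P. Massart, É. Nédélec. Risk bounds for statistical learning. Ann. Statist., 2006.

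[16] V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. Ann. Statist., 2006.

[17] W. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. COLT, 2015.

[18] W. Koolen, P. Grünwald, T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. NeurIPS, 2016.

[19] L. Orseau, T. Lattimore, S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. ALT, 2017.

# Appendix

- Appendix A completes the proof of Theorem 4.4.
- Appendix B proves the upper bounds in Theorems 4.6 and 4.7.
- Appendix C proves the lower bounds in Theorems 4.5 and 4.6.

## A The parametric endpoint

Assume $p=0$ and $\beta\le1$. For $j\ge1$, let $\mathcal C_j\subset\Pi$ contain one policy from each bracket of the cover of radius $2^{-j}$ that meets $\Pi$. An *expert* is a triple $\alpha=(i,j,\pi)$ with $i,j\ge1$ and $\pi\in\mathcal C_j$. Its policy is $\pi^\alpha=\pi$, its rate is $\lambda_\alpha=2^{-i}$, and its initial weight is $W_1(\alpha)=2^{-i-j}/|\mathcal C_j|$.

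**Algorithm 2.** At round $t$, draw $\alpha$ with probability proportional to $\lambda_\alpha W_t(\alpha)$ and play $\pi_t=\pi^\alpha$. Let $\bar\pi_t$ be the corresponding mixture of policies. Update every expert by

$$
W_{t+1}(\alpha)=W_t(\alpha)\Big(1+\lambda_\alpha|Y_t|\Big(\frac{\pi^\alpha}{\bar\pi_t}(A_t\mid X_t)-1\Big)\Big).
$$

*Proof of Theorem 4.4 for Algorithm 2.* The weights stay positive. They always sum to one, because $\sum_\alpha\lambda_\alpha W_t(\alpha)(\pi^\alpha-\bar\pi_t)=0$.

Put $\xi_t=|Y_t|\big((\pi^\star/\bar\pi_t)(A_t\mid X_t)-1\big)\ge-1$. Given $T$, let $j=1+\lfloor\log_2T\rfloor$ and choose $\pi\in\mathcal C_j$ with $\pi\ge e^{-2/T}\pi^\star$. For $\lambda=2^{-i}$, the update factor of expert $(i,j,\pi)$ is at least $e^{-2/T}(1+\lambda\xi_t)$. Its final weight is at most one, so

$$
\sum_{t\le T}\log(1+\lambda\xi_t)\le\log(1/\lambda)+CD\log(eT).\tag{11}
$$

Given the past, $Z_t$ is distributed as a round played with $\bar\pi_t$. Convexity of the $\chi^2$-divergence and concavity of $u\mapsto u^\beta$ give

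$$
\mathbb E_{t-1}\xi_t=\Delta(\bar\pi_t),\qquad\mathbb E_{t-1}\xi_t^2\le B\Delta(\bar\pi_t)^\beta.
$$

Since $(1+b)^{-1}\le1-b+2b^2$ for $b\ge-1/2$, the process

$$
\prod_{t\le T}(1+\lambda\xi_t)^{-1}\exp\big(\lambda\Delta(\bar\pi_t)-2\lambda^2B\Delta(\bar\pi_t)^\beta\big)
$$

is a nonnegative supermartingale. Apply Ville's inequality with failure probability $\lambda\delta/2$ for each $\lambda=2^{-i}$.

Write $F=\sum_{t\le T}\Delta(\bar\pi_t)$, so that $\sum_{t\le T}\Delta(\bar\pi_t)^\beta\le T^{1-\beta}F^\beta$. By (11), with probability at least $1-\delta/2$, for all $T$ and all such $\lambda$,

$$
\lambda F\le2\lambda^2BT^{1-\beta}F^\beta+2\log(1/\lambda)+CD\log(eT/\delta).
$$

We claim that $F\le C\mathfrak R_{T,\delta}$. This is immediate if $F\le1$ or $B\ge T$. Otherwise, choose the dyadic $\lambda$ with

$$
\lambda\le\frac{(F/T)^{1-\beta}}{4B}<2\lambda.
$$

Then $\lambda\ge1/(8T^2)$ and $2\lambda^2BT^{1-\beta}F^\beta\le\lambda F/2$. Hence $F^{2-\beta}\le CBD\,T^{1-\beta}\log(eT/\delta)$, which is the claim.

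Finally, $\Delta(\pi_t)\in[0,1]$ has conditional mean $\Delta(\bar\pi_t)$, so $\exp(\mathrm{Regret}_T-(e-1)F)$ is a supermartingale in $T$. With probability at least $1-\delta/2$, we thus have $\mathrm{Regret}_T\le(e-1)F+\log(2/\delta)$ for all $T$. The algorithm does not use $\delta$, so taking $\delta=1/(2T)$ gives the bound in expectation. ∎

## B Upper bounds under weaker conditions

### B.1 Hellinger brackets and heavy tails (Theorem 4.6)

The bounds (5), (6) and (8) use only the number of brackets and the fact that they contain $\pi$. They remain valid.

For $j\ge1$, let $[\underline b,\overline b]$ be the bracket of $\pi$ at level $j-1$. Put $\omega=(\overline b^{1/2}-\underline b^{1/2})/\sqrt\nu$, so that $\|\omega\|\le\epsilon_{j-1}$. From

$$
|\pi-f_{j-1}|\le2\sqrt{\pi\vee f_{j-1}}\,\big(\overline b^{1/2}-\underline b^{1/2}\big)
$$

we get $\zeta_j^-\le2\omega$ and $\zeta_j^+\le2\sqrt w\,\omega$. The bound on downward links in (7) is unchanged, and so is the upper bound of Theorem 6.2.

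We need a lower bound only at $\pi^\star$. Work in epoch $m$ with $\nu=\nu_m$, $w=\pi^\star/\nu$ and $u=u_m\vee u_{m+1}$. Fix a deterministic $M\ge2$, used only in the analysis, and put $s=s(u)=\sigma(u)M^{(1-q)/2}$. The bound $\chi_q(\pi^\star\|\nu)\le\sigma(u)$ gives

$$
\mathbb E_\nu\big[(w-1)_+^2\mathbf 1\{w\le M\}\big]\le M^{2-q}\sigma(u)^2=Ms^2,
$$

$$
\mathbb E_\nu\big[(w-1)\mathbf 1\{w>M\}\big]\le(M-1)^{1-q}\sigma(u)^2\le2s^2.
$$

It follows that for $0\le j\le J$,

$$
\|\zeta_j^+\mathbf 1\{w\le M\}\|\le2\sqrt M\,(1\vee s)(s\wedge\epsilon_{j-1}).
$$

The functional $L_y$ is monotone in $\zeta$. We may therefore bound each $L_j^+$ from below by applying Lemma 6.1 to $\zeta_j^+\mathbf 1\{w\le M\}$. This adds at most $\sum_je^{-3H_j}\le e^{-z}$ to the failure probability. By (6) and (8),

$$
G(\pi^\star)-\widehat G(\pi^\star)\le50\sqrt M\,\Psi(s)+2s^2.
$$

By (3), we still have $d_{\rm H}(\nu_{m+1},\nu_m)\le2\sigma(u)$. Also $\Psi(\sigma(u))\le\sqrt M\,\Psi(s)$. As in (9), epoch $m$ is good with probability at least $1-4ne^{-z}$ for the modulus

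$$
\phi_m(u)=250\sqrt M\,\Psi(s(u))+2s(u)^2.
$$

This modulus satisfies Condition 5.1 because $\beta\le1$.

For a constant $\Gamma$, choose

$$
r=\Gamma\big(B^{1/(q-1)}D/n\big)^{\rho_q},\qquad M=(16Br^{\beta-1})^{1/(q-1)},
$$

so that $s(r)^2=r/16$. For $n\ge CQ^C$, we have $r\le1$, $M\ge2$ and $z\le s(r)^{-p}$. Then

$$
\phi_m(r)\le\frac r8+C\sqrt{\frac{MDr^{1-p/2}}n}\le\frac r8+C\,\Gamma^{-1/(2\rho_q)}\,r,
$$

where $C$ in this display does not depend on $\Gamma$. For large $\Gamma$, the number $r$ is a critical level. Take $r_m=1$ in the earlier epochs. Since $\rho_q<1$, Theorem 5.2 and the probability calculation of Section 6.2 give both upper bounds. ∎

### B.2 The Bernstein condition (Theorem 4.7)

The cover of radius one partitions $\Pi$ into $K\le e^D$ cells. Two policies in the same cell differ pointwise by a factor of at most $e^2$. In an epoch of length $n$, let $\bar\epsilon\in(0,1]$ solve $H(\bar\epsilon)=n\bar\epsilon^2$, with $\bar\epsilon=1$ if $H(1)>n$.

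**Algorithm 3.** Start with $\Pi_0=\Pi$. In epoch $m$:

1. Choose one member of $\Pi_m$ from each cell that meets $\Pi_m$. In each round, play one of them uniformly at random. Let $\nu$ be their uniform mixture, and compute $\widehat G$ with respect to $\nu$.
2. Choose, without using this epoch's data, one member of $\Pi_m$ from each bracket of the cover of radius $\bar\epsilon$ that meets $\Pi_m$. Let $\widehat d$ be the largest Hellinger distance between two of them, with $P_X$ replaced by the empirical law of this epoch's contexts.
3. Put $E_m=400\sqrt K\,\Psi\big(7(\widehat d+\bar\epsilon)\big)$ and
$$
\Pi_{m+1}=\Big\{\pi\in\Pi_m:\ \widehat G(\pi)\ge\max_{\Pi_m}\widehat G-2E_m\Big\}.
$$

*Proof of Theorem 4.7.* Condition on the past. Let $u_m=\sup_{\Pi_m}\Delta$, and let $d$ be the Hellinger diameter of $\Pi_m$. By (4), $d\le2\sigma(u_m)$.

**Estimating the diameter.** Consider $n$ i.i.d. variables in $[0,2]$ with mean $\mu$ and sample mean $\widehat\mu$. Chernoff's bound gives, with probability at least $1-2e^{-y}$,

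$$
\widehat\mu\le2\mu+2y/n,\qquad\mu\le2\widehat\mu+4y/n.
$$

Apply this with $y=2H(\bar\epsilon)$ to the squared distances of the at most $e^{2h(\bar\epsilon)}$ pairs in step 2. Every member of $\Pi_m$ is within Hellinger distance $e^{\bar\epsilon}-1\le2\bar\epsilon$ of a chosen policy. Hence, with probability at least $1-2e^{-2z}\ge1-e^{-z}$,

$$
d\le7(\widehat d+\bar\epsilon),\qquad\widehat d\le2(d+\bar\epsilon).
$$

Both inequalities are trivial when $\bar\epsilon=1$.

**One epoch.** For $\pi\in\Pi_m$, we have $w=\pi/\nu\le e^2K$, so $|w-1|\le4\sqrt K\,|\sqrt w-1|$. By convexity of $d_{\rm H}^2$,

$$
\chi(\pi\|\nu)\le4\sqrt K\,d_{\rm H}(\pi,\nu)\le4\sqrt K\,d.
$$

Theorem 6.2 then gives $|\widehat G-G|\le E_m$ on $\Pi_m$. The total failure probability for the epoch is at most $4ne^{-z}$.

If $\pi^\star\in\Pi_m$, it follows that $\pi^\star\in\Pi_{m+1}$ and

$$
u_{m+1}\le4E_m\le\phi_m(u_m),\qquad\phi_m(u)=C\sqrt K\,\Psi\big(\sigma(u)+\bar\epsilon\big).
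$$

By induction, all epochs are good with probability at least $1-\delta$. Again $\phi_m(bu)\le b^{\beta/2}\phi_m(u)$ for $b\ge1$.

**The critical level.** Let $n\ge n_0$ and $\sigma=\sigma(\varrho_n)$. If $\sigma<\bar\epsilon$, the integrand of $\Psi$ is at least $\bar\epsilon$ on $(0,\sigma)$. Lemma 6.3 and $\beta\le1$ then give

$$
\sigma\bar\epsilon\le\Psi(\sigma)\le C\varrho_n\le C\sigma^2.
$$

So $\bar\epsilon\le C\sigma$ in every case, and $\phi_m(\varrho_n)\le C\sqrt K\varrho_n$. Since $\beta/2\le1/2$, the number $r_m=CK\varrho_n$ is a critical level. Summing as in (10) finishes the proof. ∎

## C Lower bounds

### C.1 Log-scale entropy (Theorem 4.5)

**Construction.** Fix positive numbers $\eta_j,\gamma_j$ for $j=1,\dots,k$, with

$$
\eta_{j+1}\le\eta_j/2,\qquad\sum_j\gamma_j\le1/2.
$$

If $p>0$, put $N_j=\lfloor\exp((1-2^{-p})D(8\eta_j)^{-p})\rfloor$. If $p=0$, take $k=1$ and $N_1=\lfloor(8\eta_1)^{-D}\rfloor$.

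There are $\kappa>0$ and $\eta_*\in(0,1/4]$, depending only on $p$, such that $\eta_1\le\eta_*$ implies

$$
N_j\ge8,\qquad\log N_j\ge4\kappa\,h(\eta_j).
$$

They can be chosen so that also $N_j\ge(2/\eta_j)^3$ when $p>0$ or $D\ge4$. We always take $\eta_1\le\eta_*$.

The context consists of independent uniform signs $X_{j,i}$, for $j\le k$ and $i\le N_j$. The actions are $a=\pm1$. For $\theta\in\prod_j[N_j]$, define

$$
\pi_\theta(a\mid x)=\tfrac12\big(1+aF_\theta(x)\big),\qquad F_\theta(x)=\sum_j\eta_jx_{j,\theta_j}.
$$

Let $\Pi$ consist of these policies, and note that $|F_\theta|\le1/2$. In environment $\theta$, the reward is Bernoulli with mean $\frac12(1+a\sum_j\gamma_jx_{j,\theta_j})$.

For any policy $\frac12(1+aF(x))$, write $\widehat F(j,i)=\mathbb E[F(X)X_{j,i}]$. In environment $\theta$, its excess risk over $\pi_\theta$ is

$$
\frac12\sum_j\gamma_j\big(\eta_j-\widehat F(j,\theta_j)\big).\tag{12}
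$$

For a member of $\Pi$, every summand is nonnegative. Hence $\pi^\star=\pi_\theta$.

**Entropy.** If $\theta$ and $\theta'$ agree before coordinate $j$, then $\|\log\pi_\theta-\log\pi_{\theta'}\|_\infty\le8\eta_j$. Therefore

$$
\log N(\epsilon)\le\sum_{j:\,8\eta_j>\epsilon}\log N_j\le h(\epsilon).
$$

**Error bound.** Let $j$ be the first coordinate at which $\theta$ and $\theta'$ differ. Then

$$
\chi(\pi_\theta\|\pi_{\theta'})^2=\mathbb E\frac{(F_\theta-F_{\theta'})^2}{1-F_{\theta'}^2}\le\frac83\sum_{i\ge j}\eta_i^2\le4\eta_j^2,
$$

while $\Delta(\pi_{\theta'})\ge\eta_j\gamma_j/2$. Condition 4.3 thus follows from

$$
16\eta_j^2\le B(\eta_j\gamma_j)^\beta\qquad\text{for all }j.\tag{13}
$$

**Lemma C.1.** Let $t_j=\kappa h(\eta_j)/\gamma_j^2$, and let $\theta$ be uniform. Every learner satisfies

$$
\mathbb E\,\mathrm{Regret}_T\ge\frac14\sum_j\eta_j\gamma_j\,(T\wedge t_j).
$$

If $t_j\ge T$ and $N_j\ge(2/\eta_j)^3$ for all $j$, this also holds for learners that may play outside $\Pi$.

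*Proof.* Fix $j$, the other coordinates of $\theta$, and a round $t\le t_j+1$. Let $P_0$ be the law of the interaction when $\gamma_j$ is replaced by zero. Let $\mathcal L_i$ be the likelihood ratio of the first $t-1$ rounds under $\theta_j=i$ relative to $P_0$.

All reward means lie in $[1/4,3/4]$. Each factor of $\mathcal L_i$ therefore has conditional second moment at most $1+\frac43\gamma_j^2$, and

$$
\mathbb E_0\mathcal L_i^2\le\exp\big(\tfrac43t_j\gamma_j^2\big)\le N_j^{1/3}.
$$

Let $F_t$ describe the policy played at round $t$. By Cauchy–Schwarz,

$$
\frac1{N_j}\sum_i\mathbb E_0\big[\mathcal L_i\,\widehat F_t(j,i)\big]\le N_j^{-1/3}\Big(\mathbb E_0\sum_i\widehat F_t(j,i)^2\Big)^{1/2}.
$$

The inner sum equals $\eta_j^2$ for a member of $\Pi$. For an arbitrary policy, it is at most one by Bessel's inequality. Under either hypothesis of the lemma, we obtain $\mathbb E\widehat F_t(j,\theta_j)\le\eta_j/2$.

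The $j$th term of (12) thus has mean at least $\eta_j\gamma_j/4$ in each round $t\le t_j+1$. For members of $\Pi$, it is nonnegative in later rounds. Summing over $j$ and $t$ proves the lemma. ∎

It remains to choose the parameters. Throughout, $T$ is large in terms of $\beta,p,B,D$.

*Regimes (i) and (ii).* Take $k=1$ and $\gamma=\sqrt{\kappa h(\eta)/T}$, so that $t_1=T$. Let $\eta$ solve

$$
16\eta^{2-\beta}=B\big(\kappa h(\eta)/T\big)^{\beta/2},
$$

which is equality in (13). For large $T$, a solution exists with $\eta\le T^{-c}$, and $\gamma=(16\eta^{2-\beta}/B)^{1/\beta}\le1/2$.

The product $u=\eta\gamma$ satisfies $\eta^2=Bu^\beta/16$ and $u^{2-\beta}=\kappa Bh(\eta)/(16T)$. For $p>0$, this gives $u=c(B^{1-p/2}D/T)^\rho$. For $p=0$, it gives $u\ge c(BD\log(eT)/T)^\rho$. The regret is at least $Tu/4$.

*Regime (iii).* Here $2/\beta=2-p$ and $p<1$. Take $\eta_j=2^{1-j}\eta_1$ and $\gamma_j=(16/B)^{1/\beta}\eta_j^{1-p}$, where the constant $\eta_1\le\eta_*$ is small enough that $\sum_j\gamma_j\le1/2$. Then (13) holds with equality, and

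$$
\eta_j\gamma_jt_j=\kappa D(B/16)^{1-p/2}.
$$

Since $t_{j+1}=2^{2-p}t_j$, we can take $k\ge c\log(eT)$ levels with $t_j\le T$. Lemma C.1 gives the result.

*Regime (v).* Put $u=\sqrt{\kappa D/T}$, $\eta_j=2^{-j-1}u^{\beta/2}$ and $\gamma_j=u/\eta_j$. Let $k$ be the largest index with $\eta_k\ge4u$. Then (13) holds, $\sum_j\gamma_j\le1/2$, and $t_j=T$ for every $j$. Since $\beta<2$, we have $k\ge c\log(eT)$. The regret is at least $kuT/4$.

*Regime (vi).* Take $k=1$, $\gamma=1/2$ and $\eta=(4\kappa D/T)^{1/p}$. Then $t_1=T$, and (13) holds for large $T$ because $\beta<2$. The regret is at least $T\eta/8$. ∎

### C.2 Hellinger brackets (Theorem 4.6)

If $\beta=1$, then $\rho_q=\rho$ and we use the instance of regime (ii). It has $N_1$ policies and lies in a single Hellinger bracket of radius $2\eta$, so it satisfies the bracketing assumption. It satisfies the error bound by (3).

Now let $2-q<\beta<1$. For a small $v>0$, put

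$$
K=\big\lfloor(v^{\beta-1}/16)^{1/(q-1)}\big\rfloor,\qquad N=\big\lfloor\exp(v^{-p/2}/2)\big\rfloor,\qquad n_*=\lfloor\log N\rfloor.
$$

As $v\to0$, we have $K\to\infty$ and $Kv\le v^c$.

**Construction.** The actions are $(k,s)\in[K]\times\{\pm1\}$. With probability $1-v$, the context is *inactive*: all policies play uniformly and the reward is zero. Otherwise it is *active* and equals a uniform $x\in\{\pm1\}^N$.

The class consists of the policies $\pi_{k,i}$ for $(k,i)\in[K]\times[N]$. On an active context, $\pi_{k,i}$ plays $(k,x_i)$ with probability $1/2$ and a uniform action otherwise. In environment $(k,i)$, action $(k',s)$ has a Bernoulli reward with mean

$$
\tfrac12+\tfrac14sx_i\mathbf 1\{k'=k\}
$$

on active contexts. The best policy is $\pi_{k,i}$, and every other policy has $\Delta=v/8$.

**Error bound.** On an active context, two policies differ on at most two actions. One has probability $1/(4K)$ and $w-1=2K$. The other has $|w-1|\le1$. Hence

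$$
\chi_q^2\le2vK^{q-1}\le v^\beta/8\le B(v/8)^\beta.
$$

**Entropy.** The class is covered by one Hellinger bracket of radius $\sqrt{Kv}$, by $K$ brackets of radius $\sqrt v$, and by $KN$ brackets of radius zero. For small $v$,

$$
\log K\le(Kv)^{-p/2},\qquad\log(KN)\le v^{-p/2}.
$$

The bracketing assumption therefore holds at every radius.

**Regret.** Let $P_0$ be the environment in which all active reward means equal $1/2$. Let $T_k$ count the rounds in which the chosen policy has first index $k$. Let $n_k$ count the active rounds in which an action $(k,\cdot)$ is played.

Choose $k$ with $\mathbb E_0T_k\le T/K$. Then

$$
\mathbb E_0n_k=\tfrac v2\big(\mathbb E_0T_k+T/K\big)\le vT/K.
$$

Take $v=cT^{-\rho_q}$ with $c$ small. For large $T$, we have $K\ge8$ and $n_*\ge4vT/K$. By Markov's inequality, the event

$$
\mathcal E=\{T_k\le T/2,\ n_k\le n_*\}
$$

has $P_0(\mathcal E)\ge1/2$.

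Given the chosen policy and an active round, the first coordinate of the action is independent of $x$. We may therefore generate that coordinate first. Whenever it equals $k$, we read the pair $(x,\xi)$, where $\xi=s(2|Y|-1)$, from an i.i.d. list.

Under $P_0$, the entries of this list are uniform. In environment $(k,i)$, they have density $1+\xi x_i/2$ relative to the uniform law. All other randomness has the same law in both cases, and $\mathcal E$ depends on the list only through its first $n_*$ entries. Since

$$
\mathbb E_0\big[(1+\xi x_i/2)(1+\xi x_{i'}/2)\big]=1+\tfrac14\mathbf 1\{i=i'\},
$$

the uniform mixture over $i$ of the laws of these entries has $\chi^2$-divergence at most $(5/4)^{n_*}/N\le1/4$ from their law under $P_0$. The total variation distance is thus at most $1/4$.

Some environment $(k,i)$ therefore gives $\mathcal E$ probability at least $1/4$. On $\mathcal E$, the regret is at least $Tv/16$. The expected regret is at least $Tv/64\ge cT^{1-\rho_q}$. ∎

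These instances also satisfy $d_{\rm H}(\pi^\star,\pi)^2\le8\Delta(\pi)$, which is (4) with exponent one, whichever $\beta$ is used to build them. Building them with $q=2$ and $\beta$ close to zero gives a regret exponent arbitrarily close to $(2+p)/(4+p)>1/2$. This proves the last assertion of Section 4.3.
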